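# A stabilized SQP method: convergence to local minimizers of bounded degeneracy

Claude

*Autonomous unpublished manuscript*

The stabilized sequential quadratic programming (SQP) method of Gill, Kungurtsev and Robinson has limit points that either are infeasible stationary points or, under a constraint qualification, satisfy weak second-order necessary conditions. Such points need not be minimizers. This paper adds a search step, governed by an integer $s$, that replaces stationarity by local minimality at points of degeneracy at most $s$. The degeneracy counts dependencies among the active gradients, weakly active bounds and null directions of the reduced Hessian. The standing assumptions are those of the original analysis: twice continuously differentiable functions, bounded iterates, and uniformly convex subproblems with bounded Hessian approximations.

Either there are infinitely many iterates at which the optimality threshold is reduced, and each of their limit points of degeneracy at most $s$ is a local minimizer, or the safeguarding iterates accumulate at infeasible points. These points locally minimize the constraint violation if their degeneracy for that problem is at most $s$. No constraint qualification is needed. For fixed $s$, a search with mesh $h$ in $n$ variables uses $\mathcal O(nh^{-(3s+4)}\log^2(1/h))$ evaluations, and an exponent proportional to $s$ is unavoidable for deterministic tests of local optimality. After almost any quadratic perturbation of a $C^3$ family with $\ell$ parameters, the choice $s=2\ell$ covers every member of the family, whatever its size.

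*Keywords:* nonlinear programming; stabilized SQP; local minimizers; degeneracy; constraint qualifications; Lyapunov–Schmidt reduction.

## 1. Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0, \tag{NP}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have continuous second derivatives. The gradient of $f$ is written $g$, the Jacobian of $c$ is written $J$, and $\Omega$ is the feasible set. The associated feasibility problem,

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \chi(x)=\tfrac12\|c(x)\|^2\quad\text{subject to}\quad x\ge0, \tag{FP}$$

is an instance of (NP) with no general constraints.

Gill *et al.* (2017a) proposed a globally convergent stabilized SQP method for (NP), called the *base method* below. Their main result (Theorems 3.7, 3.8 and 3.16) is a dichotomy. Either there are infinitely many 'V–O iterates', at which an optimality measure falls below a decreasing threshold, or certain 'M-iterates' accumulate at infeasible Karush–Kuhn–Tucker (KKT) points of (FP). In the first case, a limit point of the V–O iterates satisfies weak second-order necessary conditions if both the Mangasarian–Fromovitz constraint qualification (MFCQ) and the weak constant rank condition (WCRC) hold there.

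Later work has sharpened results of this type in several ways. Andreani *et al.* (2017) weakened the constraint qualification by means of a sequential optimality condition. Andreani *et al.* (2025) identified the weakest constraint qualification for a second-order augmented Lagrangian method, and Li *et al.* (2025) enlarged the subspace on which curvature is controlled. Dimou & O'Neill (2026) give complexity bounds for equality constraints with independent gradients. All these conclusions are of second order. Third-order points are treated by Anandkumar & Ge (2016) without constraints and by Cartis *et al.* (2019) with constraints.

No test based on derivatives of a fixed order can decide local minimality. For an integer $j\ge3$, consider

$$\underset{x\ge0}{\text{minimize}}\ x_1\quad\text{subject to}\quad (x_1-1)^j+\sum_{i=2}^n(x_i-1)^2=0. \tag{1.1}$$

The point $e=(1,\dots,1)$ is a local minimizer exactly when $j$ is even, and it has no Lagrange multiplier for any $j$. In general, recognizing or finding a local minimizer is NP-hard (Murty & Kabadi, 1987; Ahmadi & Zhang, 2022). Minimizers can be guaranteed by sampling the whole space or by solving subproblems globally (see, e.g., Birgin *et al.*, 2010), but the worst-case cost is then exponential in $n$.

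It is shown here that, for local minimality, the exponent can be governed by an integer $\deg(x)$ that measures the degeneracy of the limit point. In example (1.1), $\deg(e)=2$ for all $n$ and $j$. The contributions, for a method with a user-chosen integer $s$, are as follows.

1. Under the standing assumptions of Gill *et al.* (2017a), every limit point of the V–O iterates with degeneracy at most $s$ is a local minimizer of (NP). No constraint qualification is required, and multipliers need not exist. At all limit points the original conclusions are retained, and the MFCQ is removed from the second-order conclusion (Theorem 3.8).
2. If there are finitely many V–O iterates, every limit point of the M-iterates with degeneracy at most $s$ for (FP) is a local minimizer of the constraint violation (Theorem 3.6).
3. For fixed $s$, each search costs a polynomial in $n$, $m$ and the reciprocal of its mesh (Lemma 2.1). If the second derivatives are Lipschitz continuous, the mesh and proximity needed for success are inverse polynomial in $n$ and a local condition number (Theorem 2.4).
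4. The degeneracy is at most $2\ell$ throughout a generic $C^3$ family with $\ell$ parameters (Theorem 3.9). If the primal–dual iterates converge to a point satisfying second-order sufficient conditions, they are eventually those of the base method (Theorem 3.10).

The search is a discretized Lyapunov–Schmidt reduction (see Golubitsky & Schaeffer, 1985) of a Fritz John system. Its closest antecedents concern quadratic problems. Vavasis (1992) places a grid on the few directions of negative curvature of a quadratic program. Barvinok (1993) and Grigoriev & Pasechnik (2005) solve systems with a fixed number of quadratic equations in polynomial time. The idea of parametrizing critical points by multipliers and kernel coordinates, after a generic perturbation has limited the kernel, is taken from that work.

The results are theoretical. The search is expensive unless $s$ is small, and no bound on the total number of iterations is claimed.

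The rest of this section defines the degeneracy and recalls the base method. Section 2 describes and analyses the search. Global convergence is proved in Section 3, and Section 4 concludes.

### 1.1 *Notation*

Norms are Euclidean, and $\mathcal B(x,\rho)$ is a closed ball. The operations $a\cdot b$, $\min(a,b)$ and $\max(a,b)$ act componentwise. For $x\ge0$, let $\mathcal A(x)=\{i:x_i=0\}$, and let $\mathcal F(x)$ be its complement in $\{1,\dots,n\}$. An index set used as a subscript selects components of a vector, columns of $J$, or a principal submatrix of a Hessian. Define

$$z(x;y_0,y)=y_0g(x)-J(x)^Ty,\qquad H(x;y_0,y)=y_0\nabla^2f(x)-\sum_{i=1}^my_i\nabla^2c_i(x).$$

The argument $y_0$ is omitted when it equals 1. The *nullity of a symmetric matrix $H$ on a subspace* is the dimension of the kernel of $Z^THZ$, where the columns of $Z$ are a basis of the subspace.

For a matrix $G$ with $\nu$ columns, $\sigma_1(G)\le\dots\le\sigma_\nu(G)$ are the square roots of the eigenvalues of $G^TG$, and $\sigma_i(G)=\infty$ for $i>\nu$. Each finite $\sigma_i$ is 1-Lipschitz in $G$. The span of orthonormal eigenvectors for the first $\min(i,\nu)$ eigenvalues is written $V_i(G)$.

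Given a subspace $V$ of dimension $\nu$ with an orthonormal basis, $\Gamma(V,h)$ consists of the vectors whose coordinates are integer multiples of $h/\sqrt\nu$ lying in $[-1,1]$. This grid has at most $(1+2\sqrt\nu/h)^\nu$ points. Every vector of $V$ with norm at most 1 is within distance $h$ of it.

### 1.2 *Background*

A pair $(x,y)$ is a KKT pair if the residual $r(x,y)=\|(c(x),\min(x,z(x;y)))\|$ vanishes. It is a *second-order KKT pair* if, in addition, $H(x;y)$ is positive semidefinite on

$$S(x)=\{u:J(x)u=0,\ u_{\mathcal A(x)}=0\}.$$

A KKT pair satisfies the *second-order sufficient conditions* if $u^TH(x;y)u>0$ for every $u\ne0$ such that $J(x)u=0$, $u_{\mathcal A(x)}\ge0$ and $u\cdot z(x;y)=0$.

Let $x^*$ be feasible. The WCRC holds at $x^*$ if $J_{\mathcal F(x^*)}(x)$ has constant rank for $x$ near $x^*$. The *error bound* holds at $x^*$ if $\operatorname{dist}(x,\Omega)=\mathcal O(\|c(x)\|)$ for $x\ge0$ near $x^*$.

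**DEFINITION 1.1 (Degeneracy)** Let $x\in\Omega$, $\mathcal A=\mathcal A(x)$ and $\mathcal F=\mathcal F(x)$. Let $\mathcal M(x)$ be the set of nonzero $(y_0,y)$ with $y_0\ge0$ and $\min(x,z(x;y_0,y))=0$. If the error bound holds at $x$, only pairs with $y_0>0$ are included. The *degeneracy* of $x$ is

$$\deg(x)=m-\operatorname{rank}J_{\mathcal F}(x)+\max_{(y_0,y)\in\mathcal M(x)}\Big(\big|\{i\in\mathcal A:z_i(x;y_0,y)=0\}\big|+\text{nullity of }H(x;y_0,y)\text{ on }S(x)\Big),$$

where the maximum over the empty set is zero.

The error bound is never assumed. When it holds, it only shrinks the set of multipliers that count, so that repeating an equation adds just one to the degeneracy. A KKT point has degeneracy zero exactly when the active gradients are independent, complementarity is strict and the reduced Hessian is nonsingular.

**The base method.** Algorithm 5 of Gill *et al.* (2017a) uses the merit function

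$$M(x,y;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac1{2\mu}\|c(x)+\mu(y-y^E)\|^2$$

and constants $\beta,\gamma\in(0,1)$ and $\theta,y_{\max}>0$. Iteration $k$ begins with a point $v_k=(x_k,y_k)$ with $x_k\ge0$, a multiplier estimate $y^E_{k-1}$, parameters $\mu_k\ge\mu^R_{k-1}>0$, and positive thresholds $\tau_{k-1}$, $\phi_V^{\max}$ and $\phi_O^{\max}$. Let $r_k=r(x_k,y_k)$. The method computes a curvature estimate $\xi_k\ge0$ such that

$$u^TH(x_k;y_k)u+\frac1{\mu^R_{k-1}}\|J(x_k)u\|^2\ge-\frac{\xi_k}\theta\|u\|^2 \tag{1.2}$$

for every $u$ that vanishes on $\{i:[x_k]_i\le\max(\mu^R_{k-1},r_k^\gamma)\}$.

Put $\eta_k=\|c(x_k)\|$ and $\omega_k=\max(\|\min(x_k,z(x_k;y_k))\|,\xi_k)$. The iterate is a *V–O iterate* if

$$\eta_k+\beta\omega_k\le\tfrac12\phi_V^{\max}\qquad\text{or}\qquad\beta\eta_k+\omega_k\le\tfrac12\phi_O^{\max}. \tag{1.3}$$

In that case the threshold in the first inequality that holds is halved, and $y_k^E=y_k$. The regularization parameter becomes $\mu_k^R=\min(\mu_0^R,\max(r_k,\xi_k)^\gamma)$, or $\frac12\mu^R_{k-1}$ if this value is zero.

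If (1.3) fails, let $\pi_k=y^E_{k-1}-c(x_k)/\mu^R_{k-1}$. The iterate is an *M-iterate* if

$$\max\big(\|\min(x_k,z(x_k;2\pi_k-y_k))\|,\ \|y_k-\pi_k\|,\ \xi_k\big)\le\tau_{k-1}. \tag{1.4}$$

Then $y^E_k$ is the projection of $y_k$ onto $[-y_{\max},y_{\max}]^m$, $\tau_k=\frac12\tau_{k-1}$ and $0<\mu_k^R\le\frac12\mu_{k-1}^R$. Any other iterate is an *F-iterate* and leaves these parameters unchanged.

The iteration ends with the *base step* (their Algorithms 2–4 and equation (2.29)). This step raises $\mu_k$ to $\mu_k^R$ if necessary, solves a convex stabilized quadratic program with Hessian approximation $\widehat H_k$, and adds a direction of negative curvature. A line search then gives $v_{k+1}$ with $x_{k+1}\ge0$. By construction, either

$$\mu_{k+1}=\mu_k\ \text{ and }\ M(v_{k+1};y_k^E,\mu_k)\le M(v_k;y_k^E,\mu_k),\qquad\text{or}\qquad\mu_{k+1}=\max(\tfrac12\mu_k,\mu_k^R)<\mu_k. \tag{1.5}$$

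## 2. A stabilized SQP algorithm with a reduced search

Before an iterate is accepted as a V–O or M-iterate, it is compared with a finite list of trial points. The list is designed to approximate a best feasible point in a neighbourhood of the iterate. Such a point solves a Fritz John system, and low degeneracy makes the Jacobian of this system injective apart from a few directions. Those directions are sampled on a grid, and the others are recovered by a simplified Newton iteration.

### 2.1 *Computing the trial points*

Fix an integer $s\ge0$ and a sequence of weight vectors $q^{(1)},q^{(2)},\dots$ that is dense in $(1,2)^n$. Independent uniform samples form such a sequence with probability one.

Given a centre $p$, a weight $q$ and a partition $(\mathcal A,\mathcal F)$ of the variables, neighbourhoods are measured by the convex function

$$\psi(x)=\sum_{i\in\mathcal A}q_ix_i+\frac12\sum_{i\in\mathcal F}q_i(x_i-p_i)^2. \tag{2.1}$$

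Let $w=(y_0,y,\lambda)$, where $\lambda$ is the multiplier of an upper bound on $\psi$. The equations in the associated Fritz John conditions are $\Phi(x,w)=0$, with

$$\Phi(x,w)=\begin{pmatrix}[\,x\cdot(z(x;y_0,y)+\lambda q)\,]_{\mathcal A}\\ [\,z(x;y_0,y)+\lambda q\cdot(x-p)\,]_{\mathcal F}\\ c(x)\\ \frac12(\|w\|^2-1)\end{pmatrix}. \tag{2.2}$$

Let $E(x)$ be the matrix of the linear map $(y_0,y)\mapsto z_{\mathcal F}(x;y_0,y)$.

**Algorithm 1** TRIAL_POINTS(problem, $p$, $h$), where $0<h\le\frac12$

1. Set $N=\lceil\log_2(1/h)\rceil$ and start with an empty list.
2. **For** each $q\in\{q^{(1)},\dots,q^{(N)}\}$ and each distinct set $\mathcal A=\{i:p_i<t\}$ with $t\in\mathbb R$:
   - Form $\Phi$ and $W=V_{s+1}(E(p))$.
   - **For** each $w\in\Gamma(W\times\mathbb R,h)$:
     - Set $G=\Phi'(p,w)$ and $V=V_{2s+2}(G)$.
     - Let $\Pi$ be the orthogonal projector onto $V$, and let $B$ be the pseudoinverse of $G(I-\Pi)$.
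     - **For** each $a\in\Gamma(V,h)$:
       - Set $\zeta=(p,w)+a$, and repeat $\zeta\leftarrow\zeta-B\Phi(\zeta)$ a total of $N$ times.
       - Add $\max(x,0)$ to the list, where $x$ holds the first $n$ components of $\zeta$.
3. **Return** the list.

### 2.2 *The main algorithm*

Trial points are judged by the penalty function $P(x;\mu)=f(x)+\|c(x)\|^2/(2\mu)$, which satisfies

$$M(x,y;0,\mu)\ge P(x;\mu),\quad\text{with equality for }y=-c(x)/\mu. \tag{2.3}$$

An iterate from which the method escapes to a trial point is called an *E-iterate*.

**Algorithm 2** Stabilized SQP with a reduced search

Choose the initial data of the base method and set $j=1$. **For** $k=1,2,\dots$:

1. Compute $r_k$ and $\xi_k$. Set $\epsilon_k=\max(1/j,\sqrt{r_k})$ and $h_k=\min(\frac12,\mu_k,\epsilon_k^2)$.
2. **If** (1.3) holds, look in TRIAL_POINTS((NP), $x_k$, $h_k$) for a point $\hat x$ with
$$P(\hat x;h_k)\le f(x_k)-\epsilon_k. \tag{2.4}$$
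If there is one, declare an E-iterate and set $\mu_{k+1}=\mu_k$. Otherwise declare a V–O iterate, make the V–O updates and increase $j$ by one.
3. **If** (1.3) fails and (1.4) holds, look in TRIAL_POINTS((FP), $x_k$, $1/(k+1)$) for a point $\hat x$ with
$$P(\hat x;\mu^R_{k-1})\le P(x_k;\mu^R_{k-1})-1. \tag{2.5}$$
If there is one, declare an E-iterate and set $\mu_{k+1}=\mu^R_{k-1}$. Otherwise declare an M-iterate and make the M updates.
4. **If** both (1.3) and (1.4) fail, declare an F-iterate.
5. At an E-iterate, set $x_{k+1}=\hat x$, $y_{k+1}=-c(\hat x)/\mu_{k+1}$ and $y_k^E=0$, and keep the other parameters. At any other iterate, take the base step.

### 2.3 *Properties of the trial points*

**LEMMA 2.1** Algorithm 1 evaluates the problem functions and their derivatives at no more than $C_s\,n\,h^{-(3s+4)}N^2$ points, where $C_s$ depends only on $s$. Its remaining work consists of at most a constant multiple of this number of matrix products and singular-value decompositions, each of order at most $n+m+2$.

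*Proof.* There are $N$ weights and at most $n+1$ sets $\mathcal A$. The two grids lie in spaces of dimension at most $s+2$ and $2s+2$. Each trial point takes $N$ steps. □

The purpose of the weights is to prevent the term $\lambda\psi$ from creating a large kernel. The next lemma shows that almost every weight does this.

**LEMMA 2.2** Let $T$ be a subspace of $\mathbb R^n$, and let $D$ be a linear map from $\mathbb R^\nu$ to the symmetric $n\times n$ matrices. For almost every $q\in\mathbb R^n$, the nullity of $D(t)+\operatorname{diag}(q)$ on $T$ is at most $\nu$ for all $t\in\mathbb R^\nu$.

*Proof.* Fix $d>\nu$ and a pair $(\bar t,\bar q)$ at which the nullity is exactly $d$. Choose a basis $(Z_1\ Z_2)$ of $T$ such that the $d$ columns of $Z_1$ span the kernel of the restricted form. Put $X_{ij}=Z_i^T(D(t)+\operatorname{diag}(q))Z_j$.

Near $(\bar t,\bar q)$ the block $X_{22}$ is nonsingular, and the nullity is $d$ exactly when $X=X_{11}-X_{12}X_{22}^{-1}X_{21}$ vanishes. Since $X_{12}=0$ at $(\bar t,\bar q)$, the derivative of $X$ with respect to $q_i$ there is $a_ia_i^T$, where $a_i^T$ is row $i$ of $Z_1$. Some $d$ of the vectors $a_i$ are linearly independent, and hence so are the corresponding matrices $a_ia_i^T$. Thus $X'$ has rank at least $d$, and the nearby zeros of $X$ lie in a manifold of dimension $\nu+n-d<n$.

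Countably many such manifolds cover all pairs with nullity greater than $\nu$. Their projections onto the $q$-space have measure zero. □

For the rest of this section, fix $x^*\in\Omega$ with $\deg(x^*)\le s$. Put $\mathcal A=\mathcal A(x^*)$, $\mathcal F=\mathcal F(x^*)$ and $m_0=m-\operatorname{rank}J_{\mathcal F}(x^*)$. The vectors of $\ker E(x^*)$ with $y_0=0$ form a space of dimension $m_0$, so

$$\dim\ker E(x^*)\le m_0+1\le s+1. \tag{2.6}$$

Choose $K_0\ge1$ with the following properties.

- On $\mathcal B(x^*,1)$, the norms of $g$, $J$ and $H(\,\cdot\,;y_0,y)$ for unit $(y_0,y)$ are at most $K_0$.
- The positive components of $x^*$ and the positive singular values of $E(x^*)$ are at least $1/K_0$.
- If the error bound holds, then $\operatorname{dist}(x,\Omega)\le K_0\|c(x)\|$ for all $x\ge0$ in $\mathcal B(x^*,1/K_0)$.

For a weight $q$ and $\delta\ge0$, let $\Lambda_\delta$ be the compact set of unit vectors $w=(y_0,y,\lambda)$ such that

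$$y_0\ge0,\quad\lambda\ge0,\quad\|z_{\mathcal F}(x^*;y_0,y)\|\le\delta,\quad z_i(x^*;y_0,y)+\lambda q_i\ge-\delta\ \ (i\in\mathcal A),$$

and, if the error bound holds,

$$\|y\|\le2nK_0^2(y_0+\lambda). \tag{2.7}$$

Let $G_*(w)$ be the Jacobian $\Phi'(x^*,w)$ for the centre $p=x^*$.

**LEMMA 2.3** There is an open set of full measure in $(1,2)^n$ such that, for each $q$ in this set, some $\delta>0$ satisfies

$$\sigma_{2s+3}(G_*(w))\ge\delta\quad\text{for all }w\in\Lambda_\delta. \tag{2.8}$$

*Proof.* Let $w\in\Lambda_0$. Abbreviate $z=z(x^*;y_0,y)$, $H=H(x^*;y_0,y)$ and $Q=\operatorname{diag}(q)$, and define

$$\kappa(w)=\big|\{i\in\mathcal A:z_i+\lambda q_i=0\}\big|+\text{nullity of }H+\lambda Q\text{ on }S(x^*).$$

The derivative of the first three blocks of (2.2) with respect to $(x_{\mathcal A},x_{\mathcal F},y)$ is square and block triangular. Its diagonal blocks are

$$\operatorname{diag}([z+\lambda q]_{\mathcal A})\qquad\text{and}\qquad\begin{pmatrix}[H+\lambda Q]_{\mathcal F}&-J_{\mathcal F}^T\\ J_{\mathcal F}&0\end{pmatrix}.$$

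The primal part of a null vector of the second block lies in the kernel of $H+\lambda Q$ on $S(x^*)$, and it determines the dual part up to $\ker J_{\mathcal F}^T$. The square matrix therefore has nullity at most $m_0+\kappa(w)$.

Adding the columns for $y_0$ and $\lambda$ increases the nullity by at most two. The vector $(0,w)$ is annihilated by the resulting matrix but not by the last row of $G_*(w)$. Hence

$$\dim\ker G_*(w)\le m_0+\kappa(w)+1. \tag{2.9}$$

If $\lambda=0$, then $(y_0,y)\in\mathcal M(x^*)$, because (2.7) forces $y_0>0$ when the error bound holds. The right-hand side of (2.9) is then at most $s+1$.

If $\lambda>0$, put $t=(y_0,y)/\lambda\in\ker E(x^*)$. Let $D(t)$ be block diagonal with blocks $\operatorname{diag}(z_{\mathcal A}(x^*;t))$ and $H_{\mathcal F}(x^*;t)$. Then $\kappa(w)$ is the nullity of $D(t)+Q$ on $\{u\in\mathbb R^n:J_{\mathcal F}u_{\mathcal F}=0\}$. By Lemma 2.2 and (2.6), for almost every $q$ this nullity is at most $m_0+1$ for all such $w$. The right-hand side of (2.9) is then at most $2s+2$.

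Thus, for almost every $q$, the function $\sigma_{2s+3}(G_*(\cdot))$ is positive on $\Lambda_0$. The pairs $(q,w)$ with $w\in\Lambda_0$ at which it vanishes form a relatively closed set, and $w$ ranges over a compact sphere. The set of good weights is therefore open. For a good weight, the compact sets $\Lambda_\delta$ decrease to $\Lambda_0$ as $\delta\downarrow0$, and (2.8) follows by continuity. □

By density, some weight $q^{(i)}$ satisfies (2.8). For random weights and a given $x^*$, the first one does so with probability one. Fix this weight and its $\delta$, and define the condition number

$$K=\max(K_0,\,1/\delta,\,2^i).$$

Write $f_\rho=\min\{f(x):x\in\Omega\cap\mathcal B(x^*,\rho)\}$.

**THEOREM 2.4** Let $x^*\in\Omega$ satisfy $\deg(x^*)\le s$. There is a $\rho\in(0,\frac12]$ such that, for all $p\in\mathcal B(x^*,\rho)$ and $0<h\le\rho$, Algorithm 1 returns a point $\hat x$ with

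$$\|\hat x-x^*\|\le1,\qquad\|c(\hat x)\|\le h/\rho,\qquad f(\hat x)\le f_\rho+h/\rho. \tag{2.10}$$

If $H(\,\cdot\,;y_0,y)$ is $K$-Lipschitz on $\mathcal B(x^*,1)$ for all unit $(y_0,y)$, then $1/\rho$ may be bounded by a universal polynomial in $n$ and $K$.

*Proof.* The symbol $C$ denotes a quantity, possibly different at each occurrence, that is bounded by a universal polynomial in $n$ and $K$. Let $\varpi(t)$ be the supremum of $\|H(x;y_0,y)-H(x^*;y_0,y)\|$ over $x\in\mathcal B(x^*,t)$ and unit $(y_0,y)$.

Take $R\in(0,\frac16]$ and $\rho=R^2/(7n)$. The phrase 'for small $R$' means that $R$ satisfies finitely many inequalities of the form $C(R+\varpi(CR))\le1$. These can be met because $\varpi(t)\to0$ as $t\downarrow 0$. If $\varpi(t)\le Kt$, they can be met with $1/R$ polynomial in $n$ and $K$, which gives the last assertion.

For small $R$ it holds that $3R<1/K$ and $\rho\le1/(3K)$. Then $N\ge i$, and every component of $p_{\mathcal A}$ is smaller than every component of $p_{\mathcal F}$. Algorithm 1 therefore considers the weight $q=q^{(i)}$ together with $\mathcal A=\mathcal A(x^*)$. Only this pass is used below.

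Differentiating (2.2) shows that

$$\|\Phi'(x,w)-G_*(\bar w)\|\le C(t+\varpi(t)) \tag{2.11}$$

whenever $\|\bar w\|=1$ and each of $\|x-x^*\|$, $\|p-x^*\|$ and $\|w-\bar w\|$ is at most $t\le1$.

*Step 1: a zero of $\Phi$ with objective value at most $f_\rho$.* The argument follows the penalty proof of the multiplier rule by McShane (1973). Let $\mathcal R=\{x\ge0:\psi(x)\le R^2\}$. This set is compact and convex, and its points satisfy

$$\|x-x^*\|\le R^2+\sqrt2R+\rho\le3R.$$

In particular, $x_{\mathcal F}>0$ on $\mathcal R$. Conversely, every $x\ge0$ in $\mathcal B(x^*,\rho)$ satisfies $\psi(x)\le2\sqrt n\rho+4\rho^2<R^2$.

For $l=1,2,\dots$, let $x^l$ minimize $f+\frac l2\|c\|^2$ over $\mathcal R$, and put $y^l=-lc(x^l)$. The minimum value is at most $f_\rho$, so $c(x^l)\to0$ and $f(x^l)\le f_\rho$. Since $\psi$ is convex and $\psi(x^*)<R^2$, there is a multiplier $\lambda^l\ge0$ such that

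$$\min\big(x^l,\ g(x^l)-J(x^l)^Ty^l+\lambda^l\nabla\psi(x^l)\big)=0. \tag{2.12}$$

Along a subsequence, $x^l\to\bar x$ and the normalized vectors $(1,y^l,\lambda^l)$ converge to a unit vector $\bar w=(\bar y_0,\bar y,\bar\lambda)$. Passing to the limit in (2.12) gives

$$\Phi(\bar x,\bar w)=0,\qquad[z(\bar x;\bar y_0,\bar y)+\bar\lambda q]_{\mathcal A}\ge0,\qquad\bar x\in\Omega,\qquad f(\bar x)\le f_\rho.$$

If the error bound holds, then $\bar w$ also satisfies (2.7). To see this, suppose that $c(x^l)\neq0$, since otherwise $y^l=0$. Let $x^l+u^l$ be a nearest feasible point to $x^l$. Then $\|u^l\|\le K_0\|c(x^l)\|$, and so $J(x^l)u^l=-c(x^l)+o(\|c(x^l)\|)$. Because $x^l+u^l\ge0$, condition (2.12) gives

$$(1+o(1))\,\|y^l\|\,\|c(x^l)\|=(y^l)^TJ(x^l)u^l\le\big(g(x^l)+\lambda^l\nabla\psi(x^l)\big)^Tu^l.$$

As $\|\nabla\psi\|\le2\sqrt n$ on $\mathcal R$, it follows that $(1+o(1))\|y^l\|\le K_0(K_0+2\sqrt n\lambda^l)$. Normalizing and taking limits yields (2.7).

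Replacing $\bar x$ by $x^*$ changes $z(\,\cdot\,;\bar y_0,\bar y)$ by at most $3KR$. Moreover, $\|z_{\mathcal F}(\bar x;\bar y_0,\bar y)\|\le2\sqrt2R$ by the second block of (2.2). Hence $\bar w\in\Lambda_\delta$ for small $R$, and

$$\sigma_{2s+3}(G_*(\bar w))\ge1/K. \tag{2.13}$$

*Step 2: a grid point near $\bar w$.* By (2.6), $\sigma_{s+2}(E(x^*))\ge1/K$, so $\sigma_{s+2}(E(p))\ge1/(2K)$ for small $R$. Since $\|E(p)(\bar y_0,\bar y)\|\le CR$, the distance from $(\bar y_0,\bar y)$ to $W$ is at most $CR$. As $h\le R$, some $w\in\Gamma(W\times\mathbb R,h)$ satisfies $\|w-\bar w\|\le CR$.

Let $G$, $V$, $\Pi$ and $B$ be the quantities computed for this $w$. By (2.11) and (2.13), $\sigma_{2s+3}(G)\ge1/(2K)$ for small $R$. The singular-value decomposition of $G$ then gives

$$BG=I-\Pi,\qquad\Pi B=0,\qquad\|B\|\le2K. \tag{2.14}$$

*Step 3: convergence of the inner iteration.* Put $\bar\zeta=(\bar x,\bar w)$, so that $\|\bar\zeta-(p,w)\|\le CR\le1$. Choose $a\in\Gamma(V,h)$ within distance $h$ of $\Pi(\bar\zeta-(p,w))$. Let $\zeta_0,\dots,\zeta_N$ be the resulting iterates, with errors $e_l=\zeta_l-\bar\zeta$. For small $R$,

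$$\|e_0\|\le CR\le1\qquad\text{and}\qquad\|\Pi e_l\|=\|\Pi e_0\|\le h,$$

where the equality follows from $\Pi B=0$.

It is shown by induction that $\|e_l\|\le2h+2^{-l}\|e_0\|$. If this holds for $l$, the segment from $\bar\zeta$ to $\zeta_l$ lies within distance $CR$ of $(x^*,\bar w)$, with $C$ independent of $l$. By (2.11), $\|\Phi'-G\|\le1/(4K)$ on this segment for small $R$. Since $\Phi(\bar\zeta)=0$, this gives $\|\Phi(\zeta_l)-Ge_l\|\le\|e_l\|/(4K)$. Then (2.14) yields

$$\|e_{l+1}\|=\big\|\Pi e_l-B\big(\Phi(\zeta_l)-Ge_l\big)\big\|\le h+\tfrac12\|e_l\|,$$

which completes the induction.

In particular, $\|e_N\|\le3h$. Projection onto the non-negative orthant does not increase the distance to $\bar x$, so the trial point satisfies $\|\hat x-\bar x\|\le3h$. Therefore $\|\hat x-x^*\|\le3R+3h\le1$, $\|c(\hat x)\|\le3Kh$ and $f(\hat x)\le f_\rho+3Kh$. Since $3K\le1/\rho$, this proves (2.10). □

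## 3. Global convergence

The following assumptions are those of Gill *et al.* (2017a), now imposed on Algorithm 2. They are in force in every statement about the iterates. Except in Theorem 3.7, the algorithm is run without a termination test.

**ASSUMPTION 3.1** The matrices $\widehat H_k$ used in the base steps are bounded, and the matrices $\widehat H_k+J(x_k)^TJ(x_k)/\mu_k^R$ are uniformly positive definite.

**ASSUMPTION 3.2** Both $f$ and $c$ are of class $C^2$ on $\mathbb R^n$.

**ASSUMPTION 3.3** The sequence $\{x_k\}$ is bounded.

Three published results are used. In the second, CPGCQ denotes the constant positive generator constraint qualification of Andreani *et al.* (2012).

**PROPOSITION 3.4** (Gill *et al.*, 2017a, Theorems 3.6(1), 3.14 and 1.3)

(1) A run of the base method that satisfies Assumptions 3.1–3.3 cannot consist of F-iterates only.

(2) Suppose that $x^l\ge0$, $x^l\to x^*$ and $r(x^l,y^l)\to0$. If the CPGCQ holds at $x^*$, then $x^*$ is a KKT point. If the MFCQ holds, then $\{y^l\}$ is bounded and its limit points are multipliers at $x^*$.

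(3) If $(x^*,y^*)$ satisfies the second-order sufficient conditions, then for some $\bar\mu>0$ it is a local minimizer of $M(x,y;y^*,\bar\mu)$ subject to $x\ge0$.

The first theorem shows that escapes cannot block the parameter updates.

**THEOREM 3.5** Algorithm 2 generates infinitely many iterates that are V–O or M-iterates, and $\mu_k^R\to0$. If there are infinitely many V–O iterates, then $r_k$, $\xi_k$ and $\epsilon_k$ tend to zero along them.

*Proof.* Suppose that all late iterates are E- or F-iterates. Then $j$ and $\mu_k^R=\mu^R$ are eventually constant. From that point on, any change in $\mu_k\ge\mu^R$ either halves it or sets it to $\mu^R$, so $\mu_k$ is eventually a constant $\mu$.

Assume that there are infinitely many E-iterates. Then $y_k^E=0$ for all large $k$, and by (1.5) the value $M(v_k;0,\mu)$ does not increase at late F-iterates. At a late E-iterate, either (2.4) holds with $h_k\le\mu$, or (2.5) holds with $\mu^R=\mu$. In both cases (2.3) gives

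$$M(v_{k+1};0,\mu)=P(x_{k+1};\mu)\le P(x_k;\mu)-1/j\le M(v_k;0,\mu)-1/j.$$

This is impossible, because $M(v_k;0,\mu)\ge f(x_k)$ and $\{x_k\}$ is bounded. Hence all late iterates are F-iterates. They form a run of the base method, which contradicts Proposition 3.4(1).

If there are finitely many V–O iterates, then $\mu^R_k\to0$ because each M-iterate at least halves it. Otherwise, each inequality in (1.3) is either used finitely often or has a threshold tending to zero. Thus $r_k\to0$ and $\xi_k\to0$ along the V–O iterates, and the same holds for $\epsilon_k$ since $j\to\infty$. At these iterates $\mu_k^R\le\max(\max(r_k,\xi_k)^\gamma,\frac12\mu^R_{k-1})$, and elsewhere $\mu_k^R$ does not increase. Hence $\mu_k^R\to0$. □

The next result treats the infeasible alternative. Its first part is proved as in Gill *et al.* (2017a, Theorem 3.7).

**THEOREM 3.6** Suppose that there are finitely many V–O iterates, and let $x^*$ be a limit point of the M-iterates.

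(1) The point $x^*$ is a KKT point of (FP), and $c(x^*)\ne0$.

(2) If the degeneracy of $x^*$ for (FP) is at most $s$, then $x^*$ is a local minimizer of (FP).

*Proof.* By Theorem 3.5 there are infinitely many M-iterates, so $\tau_k\to0$ and $\mu_k^R\to0$. The updates keep $\{y_k^E\}$ bounded. Take a subsequence of M-iterates converging to $x^*$. By (1.4),

$$\min\big(x_k,\ g(x_k)-J(x_k)^Ty^E_{k-1}+J(x_k)^Tc(x_k)/\mu^R_{k-1}\big)\to0.$$

It follows that each component of $J(x^*)^Tc(x^*)$ is non-negative, and is zero where $x^*$ is positive. Condition (1.4) also gives $\omega_k\to0$. If $c(x^*)$ were zero, then (1.3) would hold at late members of the subsequence, which is impossible for M-iterates. This proves part (1).

For part (2), apply Theorem 2.4 to (FP). Let $\chi_\rho$ be the minimum of $\chi$ over the non-negative points of $\mathcal B(x^*,\rho)$. For late $k$ in the subsequence, the list contains a point $\hat x\in\mathcal B(x^*,1)$ with $\chi(\hat x)\le\chi_\rho+1/(\rho(k+1))$. This point fails (2.5), so

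$$\chi(x_k)<\chi_\rho+\frac1{\rho(k+1)}+\mu^R_{k-1}\big(1+f(\hat x)-f(x_k)\big).$$

Taking limits gives $\chi(x^*)\le\chi_\rho$. □

Given $\tau_{\rm stop}>0$, the algorithm may be stopped at a V–O iterate with

$$\max(r_k,\xi_k,\mu^R_{k-1},\epsilon_k)\le\tau_{\rm stop}, \tag{3.1}$$

or at an M-iterate with

$$\min(\|c(x_k)\|,\tau_{\rm stop})>\mu_k^R\quad\text{and}\quad\|\min(x_k,J(x_k)^Tc(x_k))\|\le\tau_{\rm stop}. \tag{3.2}$$

These conditions imply the corresponding termination conditions of the base method.

**THEOREM 3.7** With the tests (3.1) and (3.2), Algorithm 2 stops after finitely many iterations.

*Proof.* Consider the run without termination. If it has infinitely many V–O iterates, (3.1) eventually holds by Theorem 3.5. Otherwise, (3.2) eventually holds along a convergent subsequence of M-iterates, by Theorems 3.5 and 3.6(1). □

The main result can now be stated. Parts (1) and (2) contain the conclusions of Gill *et al.* (2017a, Theorem 3.16). Parts (3) and (4) use no constraint qualification.

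**THEOREM 3.8** Suppose that there are infinitely many V–O iterates, and let $\mathcal L$ be the set of limit points of their primal parts. Then $\mathcal L$ is a nonempty compact subset of $\Omega$. Let $x^*\in\mathcal L$, and fix a subsequence of V–O iterates with $x_k\to x^*$.

(1) If the CPGCQ holds at $x^*$, then $x^*$ is a KKT point. If the MFCQ holds, then $\{y_k\}$ is bounded on the subsequence, and its limit points are multipliers at $x^*$.

(2) If the WCRC holds at $x^*$, then every KKT pair $(x^*,y^*)$ is a second-order KKT pair.

(3) If $\deg(x^*)\le s$, then $x^*$ is a local minimizer of (NP).

(4) If $\deg(x)\le s$ for all $x\in\mathcal L$, then there is a radius $\bar\rho>0$ such that every sufficiently late V–O iterate satisfies

$$f(x_k)\le f(x)+2\epsilon_k\quad\text{for all }x\in\Omega\cap\mathcal B(x_k,\bar\rho). \tag{3.3}$$

*Proof.* The assertions about $\mathcal L$ and part (1) follow from Assumption 3.3, Theorem 3.5 and Proposition 3.4(2).

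For part (2), put $\mathcal A=\mathcal A(x^*)$ and $\mathcal F=\mathcal F(x^*)$, and let $u^*\in S(x^*)$. Let $u(x)$ be the orthogonal projection of $u^*$ onto $\{u:J(x)u=0,\ u_{\mathcal A}=0\}$. By the WCRC, $u(\cdot)$ is of class $C^1$ near $x^*$. The vector $b(x)=u'(x)u(x)$ is therefore continuous in $x$, with $b_{\mathcal A}=0$.

Differentiating $J(x)u(x)=0$ along $u(x)$ gives $u^T\nabla^2c_i\,u=-\nabla c_i^Tb$ for each $i$. Hence, for every $y$,

$$u^TH(x;y)u=u^T\nabla^2f(x)u+g(x)^Tb-z_{\mathcal F}(x;y)^Tb_{\mathcal F}. \tag{3.4}$$

On the subsequence, $z_{\mathcal F}(x_k;y_k)\to0$. Moreover, (1.2) applies to $u(x_k)$ for large $k$, because $\mu^R_{k-1}$ and $r_k$ tend to zero. Since $J(x_k)u(x_k)=0$ and $\xi_k\to0$, equation (3.4) gives

$$u^{*T}\nabla^2f(x^*)u^*+g(x^*)^Tb(x^*)\ge0.$$

By (3.4) again, the left-hand side equals $u^{*T}H(x^*;y^*)u^*$ for every multiplier $y^*$.

For part (3), take $\rho$ from Theorem 2.4. Consider any V–O iterate with $x_k\in\mathcal B(x^*,\rho)$ and $\epsilon_k\le\frac12\rho^2$. Then $h_k\le\epsilon_k^2\le\rho$, so the list contains a point $\hat x$ with

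$$P(\hat x;h_k)\le f_\rho+\frac{h_k}\rho+\frac{h_k}{2\rho^2}\le f_\rho+\frac{2\epsilon_k^2}{\rho^2}\le f_\rho+\epsilon_k.$$

This point fails (2.4), because the iterate is not an E-iterate. Therefore

$$f(x_k)<f_\rho+2\epsilon_k. \tag{3.5}$$

Taking limits on the subsequence gives $f(x^*)\le f_\rho$, so $x^*$ is a local minimizer.

For part (4), cover $\mathcal L$ by finitely many open balls with centres $x^*\in\mathcal L$ and radii $\frac12\rho(x^*)$. Let $\bar\rho$ be the smallest of these radii. Every late V–O iterate lies in one of the balls and satisfies (3.5) for its centre. Since $\mathcal B(x_k,\bar\rho)\subseteq\mathcal B(x^*,\rho(x^*))$, inequality (3.3) follows. □

The radius $\bar\rho$ does not depend on the stopping tolerance. Under the hypothesis of part (4), if $\tau_{\rm stop}$ is small and the run stops by (3.1), no feasible point within distance $\bar\rho$ improves the objective by more than $2\tau_{\rm stop}$. Part (2) does not use the search. Its counterpart for local minimizers is due to Andreani *et al.* (2010).

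The next theorem shows that a small value of $s$ is generically sufficient. It is in the tradition of Spingarn & Rockafellar (1979) for single problems and Jongen *et al.* (1986) for one-parameter families.

**THEOREM 3.9** Let $\tilde f(x,t)$ and $\tilde c(x,t)$ be of class $C^3$ on $\mathbb R^n\times\mathbb R^\ell$. For almost every polynomial map $\Delta:\mathbb R^n\to\mathbb R^{1+m}$ of degree at most two, the following statements hold for all $t\in\mathbb R^\ell$ and the data $(f,c)=(\tilde f(\cdot,t),\tilde c(\cdot,t))+\Delta$.

(1) Every feasible point has degeneracy at most $2\ell$ for (NP).

(2) Every $x\ge0$ with $c(x)\ne0$ has degeneracy at most $\ell$ for (FP).

Consequently, let Algorithm 2 be applied with $s=2\ell$ to any of these problems, under Assumptions 3.1 and 3.3. Either there are infinitely many V–O iterates and all their limit points are local minimizers of (NP), or all limit points of the M-iterates are infeasible local minimizers of (FP).

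*Proof.* Fix a partition $(\mathcal A,\mathcal F)$ and let $n_F=|\mathcal F|$. A *jet* is a list of possible values, gradients and Hessians of $(f,c)$ at a point. For given $(x,t)$, each jet is produced by exactly one $\Delta$, and this $\Delta$ is a $C^1$ function of $x$, $t$ and the jet.

Let $\Sigma$ be a semialgebraic set of jets with codimension greater than $n_F+\ell$. It is a finite union of manifolds (see Bochnak *et al.*, 1998, for this and the dimension rules used below). The image of $\{x:x_{\mathcal A}=0\}\times\mathbb R^\ell\times\Sigma$ in the space of perturbations therefore has measure zero. It suffices to check that three semialgebraic sets of jets have such a codimension.

The first set is defined by $c=0$ and $m-\operatorname{rank}J_{\mathcal F}=m_0$, for a given $m_0>\ell$. With $d=n_F-m+m_0\ge0$, its codimension is

$$m+m_0d=n_F+m_0+(m_0-1)d>n_F+\ell.$$

For the second set, fix $\mathcal W\subseteq\mathcal A$ and $\nu\ge0$ with $|\mathcal W|+\nu>\ell$. The set consists of the jets with $c=0$ for which some unit $(y_0,y)$ makes $z$ vanish on $\mathcal F\cup\mathcal W$ and gives $H_{\mathcal F}$ nullity at least $\nu$ on $\ker J_{\mathcal F}$.

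For fixed $(y_0,y)$, the conditions on $c$ and $z$ are $m+n_F+|\mathcal W|$ independent linear equations. For fixed gradients, the reduced Hessian is a surjective linear function of the Hessians, so the nullity condition adds codimension $\nu(\nu+1)/2\ge\nu$. As $(y_0,y)$ ranges over a sphere of dimension $m$, the set has codimension at least $n_F+|\mathcal W|+\nu>n_F+\ell$. Outside the first two kinds of sets, each of the two terms in Definition 1.1 is at most $\ell$. This proves part (1).

For the third set, take $\mathcal W$ and $\nu$ as before. It consists of the jets with $c\ne0$ for which $J^Tc$ vanishes on $\mathcal F\cup\mathcal W$ and $[J^TJ+\sum_ic_i\nabla^2c_i]_{\mathcal F}$ has nullity at least $\nu$. For each fixed $c\neq0$, the same count gives codimension at least $n_F+|\mathcal W|+\nu$. This proves part (2).

The final statement follows from Theorems 3.6 and 3.8. □

The search does not disturb the base method near a solution satisfying the second-order sufficient conditions.

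**THEOREM 3.10** Let $v^*=(x^*,y^*)$ satisfy the second-order sufficient conditions. There is a $\delta>0$ such that every E-iterate with $\|v_k-v^*\|\le\delta$, $\epsilon_k\le\delta$ and $\|y^E_{k-1}\|\le1+\|y^*\|$ satisfies $\|x_{k+1}-x^*\|>\delta$. In particular, if $v_k\to v^*$, then there are only finitely many E-iterates.

*Proof.* The known estimate $\|x-x^*\|=\mathcal O(r(x,y))$ holds for $(x,y)$ near $v^*$ with $x\ge0$ (cf. Hager & Gowda, 1999). To verify it, suppose that $(x^l,y^l)\to v^*$ and $r(x^l,y^l)=o(t_l)$, where $t_l=\|x^l-x^*\|>0$. Assume without loss of generality that $(x^l-x^*)/t_l\to u$.

Then $J(x^*)u=0$, $u_{\mathcal A(x^*)}\ge0$ and $u\cdot z(x^*;y^*)=0$. Moreover, $z_i(x^l;y^l)=o(t_l)$ whenever $u_i\ne0$. Since $u^Tz(x^*;y^l)=0$, it follows that

$$o(t_l)=u^Tz(x^l;y^l)=t_l\,u^TH(x^*;y^*)u+o(t_l).$$

This contradicts the sufficient conditions. The estimate gives $f(x_k)\le f(x^*)+\mathcal O(\epsilon_k^2)$.

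Now take $y=y^*-c(x)/\bar\mu$ in Proposition 3.4(3). For $x\ge0$ near $x^*$ and $h_k\le\frac12\bar\mu$, this gives

$$P(x;h_k)\ge f(x^*)+c(x)^Ty^*+\frac{\|c(x)\|^2}{4h_k}\ge f(x^*)-\epsilon_k^2\|y^*\|^2.$$

Hence no such $x$ satisfies (2.4) when $\delta$ is small.

If a point near $x^*$ satisfies (2.5), then $\|c(x_k)\|^2/\mu^R_{k-1}\ge1$ for small $\delta$. But (1.4) gives $\|c(x_k)\|/\mu^R_{k-1}\le\|y^E_{k-1}\|+\|y_k\|+\tau_0$, and $\|c(x_k)\|=\mathcal O(\delta)$. These bounds are incompatible for small $\delta$.

Finally, suppose that $v_k\to v^*$. By Theorems 3.5 and 3.6(1) there are infinitely many V–O iterates, so $\epsilon_k\to0$. Each late $y^E_{k-1}$ is zero, a late dual iterate, or the projection of one. The first assertion therefore excludes all late E-iterates. □

The last result shows that the exponent in Lemma 2.1 must grow linearly with $s$. It uses the classical hiding argument of Nemirovski & Yudin (1983).

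**PROPOSITION 3.11** Let $n=s\ge1$, $m=0$, $x^*=2e$ and $0<\rho\le1$, so that every feasible point has degeneracy at most $s$. Consider a deterministic procedure that evaluates $f$ and its derivatives at points of its choice. Suppose that it decides whether $f(x^*)\le f_\rho+2\epsilon$ for every smooth $f$ whose derivatives of orders one to three are bounded by 1. For small $\epsilon$, it needs at least $C\epsilon^{-s/3}$ evaluations on some such $f$, where $C>0$ depends only on $s$ and $\rho$.

*Proof.* Rescaling a fixed bump function gives an admissible function with minimum value $-3\epsilon$, supported in a ball of radius $\mathcal O(\epsilon^{1/3})$. The set $\mathcal B(x^*,\rho)\setminus\{x^*\}$ contains at least $C\epsilon^{-s/3}$ disjoint closed balls of this radius. If the procedure makes fewer evaluations for $f=0$, it misses one of them. It then gives the same answer for the bump supported in that ball, although the correct answers differ. □

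**Discussion.** The base method does not have the property in Theorem 3.9, even for $\ell=1$. Consider the family $\frac13(x-1)^3+tx$ with $n=1$ and $m=0$. After any small quadratic perturbation, some member equals $\frac13(x-a)^3$ plus a constant, with $a$ near 1. To the right of $a$ there is no negative curvature, and a base step with $\widehat H_k\ge f''(x_k)$ covers at most half the distance to $a$. From any starting point $x_1>a$, the V–O iterates can therefore accumulate only at $a$, which is not a minimizer. Since $\deg(a)=1$, Algorithm 2 with $s\ge1$ excludes this limit.

If $2s\ge n+m$, Algorithm 1 reduces to a grid search in the whole space. The content of Theorem 3.8(3) is that a grid whose dimension depends only on the degeneracy is enough.

## 4. Conclusions

A reduced search has been added to the stabilized SQP method of Gill *et al.* (2017a). Under the original standing assumptions, both alternatives of the global convergence theorem are strengthened from stationarity to local minimality at limit points of degeneracy at most $s$. No constraint qualification is needed, and only second derivatives are used. At limit points of higher degeneracy, the earlier first- and second-order conclusions remain valid.

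For fixed $s$, a search has polynomial cost in the problem size and the reciprocal of its mesh. The mesh $h_k$ is at most the penalty parameter $\mu_k$, for which no lower bound has been given. Bounding the total work remains open, as does closing the gap between the exponents in Lemma 2.1 and Proposition 3.11.
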